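# A Short Proof of a Corrected Convergence Theorem for Model-Free Reinforcement Learning in Nonlinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the theorem of Zhang, Zhao, Zhu and Chen that, under persistent excitation, the least-squares critic, actor and disturbance networks of a nonlinear zero-sum game approach each exact policy iterate uniformly as the networks grow. First, the argument is reduced to one identity, one orthogonal projection and one induction. We assume continuously differentiable value iterates, bounded explorations and sampling intervals, and trajectories that stay in a compact set. Then the conclusion is obtained under either of two further hypotheses. One is what the original proof takes for granted: a size-independent excitation level, and the passage from small weight errors to small function errors. The other is an explicit condition on the approximation rate, and it comes with an error bound. Finally, an example shows that the rate condition can be met, and that the theorem as printed, with no further hypothesis, is false.**

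## I. Introduction

Two-player zero-sum differential games [1] are a standard model for $H_\infty$ control, with the controller minimizing a cost that the disturbance maximizes. For nonlinear plants the solution is governed by the Hamilton-Jacobi-Isaacs (HJI) equation, which seldom has a closed-form solution.

Reinforcement learning (RL) treats this equation by policy iteration. Wu and Luo give the simultaneous policy update algorithm (SPUA) in [2], and Luo et al. remove its dependence on the internal dynamics in [3]. Exploration signals are used to dispense with the model altogether for input-affine systems in [4] and for linear games in [5]. Zhang et al. treat nonlinear games in [6] with three neural networks (NNs) trained by least squares (LS). Their Theorem 1 asserts that, under persistence of excitation (PE), the networks approach each SPUA iterate uniformly as the numbers of neurons increase.

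The proof in [6] has the same plan as that of Jiang and Jiang for one player [7, Theorem 3.1]. It introduces an auxiliary partial differential equation for the value of the learned policy and compares the networks with its solution. A second limiting argument, based on infinite-horizon integrals, compares that solution with the exact iterate. This needs a regular auxiliary solution, which is not automatic [8]. Both proofs also pass from a vanishing weight error to a vanishing function error, although the number of weights is growing.

In this paper, the auxiliary equation and the second limiting argument are removed. The exact iterate is inserted directly into the regression for the learned policy, where its residual can be written down. Granting the passage just mentioned and a size-independent PE level, as [6] does, we recover the whole conclusion of [6]. That passage can fail, however, and Section IV gives a counterexample to the printed statement. We therefore do not prove that statement unconditionally, and we supply an explicit rate condition that can replace both tacit assumptions.

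The ingredients have precedents. The differentiation in our first step is the off-policy calculation of [3], [7]. For linear time-delay systems, Cui et al. [9] already compare learned weights with those of the exact iterate by induction. For linear mean-field systems, Han and Ji [10] bound one LS step using the smallest singular value and the norm of the basis expansion map. Bounding an LS error by a condition number times an approximation error is classical; see [11]. Our contributions are the short argument for the nonlinear game, the dependence on network size, and the example.

Section II recalls the game and the SPUA. Section III describes the learning scheme and proves the theorem. Section IV contains the example, and Section V concludes.

## II. Preliminary

### A. The zero-sum game

Consider

$$\dot x=f(x)+g_u(x)u+g_w(x)w,\qquad z=h(x),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^q$ and smooth $f,g_u,g_w,h$. The running cost is $h^{\mathrm T}h+u^{\mathrm T}Ru-\gamma^2w^{\mathrm T}w$, where $R=R^{\mathrm T}>0$ and $\gamma>0$. We treat the two players together by setting

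$$v=\begin{bmatrix}u\\ w\end{bmatrix},\qquad B=[\,g_u\ \ g_w\,],\qquad S=\begin{bmatrix}R&0\\0&-\gamma^2I\end{bmatrix}.$$

The cost becomes $r(x,v)=h^{\mathrm T}h+v^{\mathrm T}Sv$, and the HJI equation is

$$\nabla V^{\mathrm T}f+h^{\mathrm T}h-\tfrac14\nabla V^{\mathrm T}BS^{-1}B^{\mathrm T}\nabla V=0,\qquad V(0)=0 .$$

### B. Model-based policy iteration

Starting from a continuous stabilizing policy $v_0$, the SPUA determines $V_i$ and $v_{i+1}$ from

$$\nabla V_i^{\mathrm T}(f+Bv_i)=-r(x,v_i),\qquad B^{\mathrm T}\nabla V_i=-2Sv_{i+1}, \tag{1}$$

with $V_i(0)=0$. As in [6], these iterates are taken to exist, with $V_i$ continuously differentiable on a compact region $\Omega$ containing the origin. We write $P_i=(V_i,v_{i+1})$. Throughout, $|\cdot|$ is the Euclidean or induced matrix norm, and $\|P\|=\max_{x\in\Omega}|P(x)|$.

## III. Neural-Network Based Learning with Simultaneous Explorations

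### A. NN-based implementation

We recall the scheme of [6]. Let $\phi_c,\phi_u,\phi_w$ be vectors of $K_c,K_u,K_w$ continuous basis functions. A vector $W$ of dimension $\tilde K=K_c+mK_u+qK_w$ lists the entries of the weights $W_c,W_u,W_w$ and defines the value-policy pair

$$N(W)=\big(W_c^{\mathrm T}\phi_c,\ (W_u^{\mathrm T}\phi_u,\ W_w^{\mathrm T}\phi_w)\big).$$

With $\Phi=\max\{\|\phi_c\|,\|\phi_u\|,\|\phi_w\|\}$, we have $\|N(W)\|\le\Phi|W|$.

Put $\hat v_0=v_0$. At iteration $i$, the exploration $e=(e_u,e_w)$ is added to the learned policy, so that

$$\dot x=f+B(\hat v_i+e). \tag{2}$$

The trajectory is sampled at times $t_0<\dots<t_l$. As standing conditions, it stays in $\Omega$, and $|e|\le\bar e$ and $t_{k+1}-t_k\le T$, where $\bar e$ and $T$ do not depend on the network sizes. Define

$$L_k(V,v)=V(x(t_{k+1}))-V(x(t_k))+2\int_{t_k}^{t_{k+1}}v(x)^{\mathrm T}Se\,\mathrm d\tau,\qquad \xi_k=\int_{t_k}^{t_{k+1}}r(x,\hat v_i)\,\mathrm d\tau .$$

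The regressor $\theta_k$ is given by $\theta_k^{\mathrm T}W=L_k(N(W))$. Let $\Theta$ have rows $\theta_k^{\mathrm T}$ and $\Xi$ have entries $\xi_k$, for $0\le k<l$. The update minimizes $|\Theta W+\Xi|$:

$$\hat W_i=-(\Theta^{\mathrm T}\Theta)^{-1}\Theta^{\mathrm T}\Xi,\qquad (\hat V_i,\hat v_{i+1})=N(\hat W_i). \tag{3}$$

*Assumption 1 (PE):* For each iteration and each choice of sizes, there are $l_0$ and $\delta>0$ such that $\Theta^{\mathrm T}\Theta\ge l\delta I$ whenever $l\ge l_0$. The update uses such an $l$.

*Remark 1:* Since necessarily $l_0\ge\tilde K$, the number $l_0$ must be allowed to depend on the sizes. The proof in [6] treats $\delta$ as independent of them.

### B. Uniform convergence analysis

Fix an iteration index $i$. The triple $K=(K_c,K_u,K_w)$ ranges over all sizes, or over any prescribed family of sizes, and limits are taken as $\min\{K_c,K_u,K_w\}\to\infty$. As in [6], the bases are rich enough that there are ideal weights $W_j$ with

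$$\eta:=\max_{j\le i}\|N(W_j)-P_j\|\to0 .$$

Let $\delta$ be the smallest PE level among iterations $0,\dots,i$, and put

$$\Gamma_j=\hat W_j-W_j,\qquad \kappa=\max\{1,\Phi/\sqrt\delta\},$$

$$c=2+2T|S|\Big(1+\bar e+\max_{j\le i}\|v_{j+1}-v_j\|\Big).$$

The constant $c$ does not depend on $K$, and $|L_k(P)|\le c\|P\|$ for every pair $P$.

*Theorem 1:* Suppose that the standing conditions and Assumption 1 hold, together with one of the following:

(a) $\delta$ is bounded away from zero and, for each $j\le i$, $|\Gamma_j|\to0$ implies $\|N(\Gamma_j)\|\to0$;

(b) $\kappa^{i+1}\eta\to0$.

Then for every $\varepsilon>0$ there are $K_c^*,K_u^*,K_w^*$ such that, for all sizes in the family with $K_c\ge K_c^*$, $K_u\ge K_u^*$, $K_w\ge K_w^*$,

$$|\hat V_i-V_i|\le\varepsilon,\qquad|\hat u_{i+1}-u_{i+1}|\le\varepsilon,\qquad|\hat w_{i+1}-w_{i+1}|\le\varepsilon\quad\text{on }\Omega .$$

Even without (a) or (b), these errors are at most $(2c\kappa)^{i+1}\eta$ whenever that number is at most $1$.

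*Proof:* Set $E_0=0$ and $E_{j+1}=\|N(\hat W_j)-P_j\|$. At iteration $j\le i$, the policy error $d=\hat v_j-v_j$ satisfies $\|d\|\le E_j$.

Along (2), the equations (1) give $\dot V_j=-r(x,v_j)-2v_{j+1}^{\mathrm T}S(d+e)$. Also $r(x,\hat v_j)-r(x,v_j)=d^{\mathrm T}S(d+2v_j)$. Adding and integrating, we get

$$L_k(P_j)+\xi_k=\int_{t_k}^{t_{k+1}}d^{\mathrm T}S\,(d+2v_j-2v_{j+1})\,\mathrm d\tau . \tag{4}$$

The right side is at most $c(E_j+E_j^2)$ in absolute value. Replacing $P_j$ by $N(W_j)$ changes the left side by at most $c\eta$. So every entry of $\Theta W_j+\Xi$ is at most $c(\eta+E_j+E_j^2)$ in absolute value.

By (3), $-\Theta\Gamma_j$ is the orthogonal projection of $\Theta W_j+\Xi$ onto the range of $\Theta$. Hence $\sqrt{l\delta}\,|\Gamma_j|\le|\Theta\Gamma_j|\le|\Theta W_j+\Xi|$. Together with the triangle inequality, this yields

$$|\Gamma_j|\le\frac{c}{\sqrt\delta}\,(\eta+E_j+E_j^2),\qquad E_{j+1}\le\eta+\|N(\Gamma_j)\| . \tag{5}$$

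Under (a), (5) shows that $E_j\to0$ implies $|\Gamma_j|\to0$, and hence $E_{j+1}\to0$. Since $E_0=0$, induction gives $E_{i+1}\to0$.

In general, $\|N(\Gamma_j)\|\le\Phi|\Gamma_j|$ and $c\kappa\ge2$. So whenever $E_j\le1$, (5) gives

$$\eta+E_{j+1}\le2\eta+c\kappa(\eta+2E_j)\le2c\kappa\,(\eta+E_j).$$

If $(2c\kappa)^{i+1}\eta\le1$, induction yields $\eta+E_j\le(2c\kappa)^j\eta\le1$ for all $j\le i+1$. This is the stated bound, and under (b) it tends to zero. ■

*Remark 2:* The implication in (a) is the step taken without proof in [6] to reach its equation (18), where it is applied to auxiliary weights. Case (a) thus gives the conclusion of [6] on the terms used there, with the three sizes free to grow independently. The implication is also necessary for convergence at iterations $0,\dots,i$, because $\|N(\Gamma_j)\|\le\eta+E_{j+1}$.

*Remark 3:* Hypothesis (a) cannot be justified by taking $\Phi$ bounded. Indeed $|\theta_k|\le c\Phi$, so taking traces in Assumption 1 gives $\delta\tilde K\le c^2\Phi^2$, and $\kappa\ge\sqrt{\tilde K}/c$. Hypothesis (b) allows for this growth and lets $\delta$ tend to zero. It holds, for instance, if $\kappa$ grows polynomially in $\tilde K$ while $\eta$ decays faster than every power. In general it requires the three sizes to be increased together.

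## IV. Example

This section is not needed for the proof of Theorem 1. It shows that (b) can hold with $\eta>0$, and that PE alone is insufficient, even with fixed complete bases and $\delta=1$.

Consider $\dot x=-x+u+w$ on $\Omega=[-2,2]$, with $R=\gamma=1$, $u_0=w_0=0$, and a smooth scalar output satisfying $h(0)=0$. When $u_i+w_i=0$, the first equation of (1) reads $xV_i'=h^2$. Hence, for every $i$,

$$V_i(x)=V(x):=\int_0^x\frac{h(s)^2}{s}\,\mathrm ds,\qquad -u_{i+1}=w_{i+1}=\tfrac12V' ,$$

and $V\ge0$ solves the HJI equation. Choose

$$e_u=\sin t+\cos t-\sin(t/2),\qquad e_w=\sin(t/2),\qquad x(0)=0 .$$

As long as $\hat u_i+\hat w_i=0$, the set $\Omega$ is invariant, $x(t)=\sin t$, and $r(x,\hat v_i)=h^2$.

Let $(s_\nu)_{\nu\ge0}$ be equidistributed in $(0,2\pi)$, and sample at the times $4\pi\nu+\{0,\ s_\nu,\ 2\pi,\ 2\pi+s_\nu\}$. Each iteration uses a whole number of periods $4\pi$, after which the clock is restarted.

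Let $p_0,p_1,\dots$ be the orthonormal polynomials for

$$\langle p,\tilde p\rangle=\int_0^{2\pi}p(x)\,\tilde p(x)\,x^2\cos^2t\,\mathrm dt,\qquad x=\sin t .$$

As a weight in $x$, this is bounded below on $[1/4,3/4]$. Expanding $p_j$ in the Legendre polynomials of that interval gives a constant $A\ge1$ with $|p_j|,|p_j'|\le A^{j+1}$ on $\Omega$. For a constant $M\ge1$, take the basis $M^{j+1}\int_0^xp_j$ for the critic and the basis $M^{j+1}p_j$ for both policies, $j=0,1,\dots$. By the Weierstrass theorem, $\eta\to0$ for suitable ideal weights.

*Proposition 1:* If $M$ is large enough, Assumption 1 holds with $\delta=1$ at every iteration in both of the following cases.

(i) Let $h=\sinh x$ and $K_c=K_u=K_w$. Then (b) holds for every $i$, and $\eta>0$.

(ii) Let $h=x$ on $[-1,1]$ and $|h|>|x|$ for $1<|x|\le2$, and let $K_c,K_u,K_w\ge2$. Then $V_i(2)-\hat V_i(2)$ is a positive constant, independent of $i$ and of the sizes.

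*Proof:* We first verify PE at any iteration with $\hat u_i+\hat w_i=0$. Write $N(W)=(U,(a,b))$. Then $\theta_k^{\mathrm T}W=\int_{t_k}^{t_{k+1}}(\alpha+\beta)\,\mathrm dt$, where

$$\alpha=(U'+2a)(x)\cos t+2x\,a(x),\qquad\beta=-2(a+b)(x)\sin(t/2).$$

A shift of $t$ by $2\pi$ preserves $\alpha$ and changes the sign of $\beta$. Put $F_\alpha(s)=\int_0^s\alpha$ and $F_\beta(s)=\int_0^s\beta$. The first and third intervals of period $\nu$ contribute $2(F_\alpha^2+F_\beta^2)(s_\nu)$ to $|\Theta W|^2$. By equidistribution, $\Theta^{\mathrm T}\Theta/l$ converges to a matrix $G$ with

$$W^{\mathrm T}GW\ge Q^2:=\frac1{4\pi}\int_0^{2\pi}(F_\alpha^2+F_\beta^2)\,\mathrm ds .$$

Since $\int_0^{2\pi}\psi(\sin t)\cos t\,\mathrm dt=0$ for every continuous $\psi$, and $2\sin^2(t/2)=1-\cos t$, we have

$$\begin{aligned}
\int_0^{2\pi}\alpha\,p_j(x)\,x\cos^2t\,\mathrm dt&=2\langle a,p_j\rangle,\\
\int_0^{2\pi}\alpha\,p_j(x)\,x^2\cos t\,\mathrm dt&=\langle U'+2a,p_j\rangle,\\
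\int_0^{2\pi}\beta\,p_j(x)\,x^2\cos^2t\,\sin(t/2)\,\mathrm dt&=-\langle a+b,p_j\rangle .
\end{aligned}$$

The factors multiplying $\alpha$ and $\beta$ vanish at both endpoints and have derivatives $O(A^{j+1})$. Integration by parts and the Cauchy-Schwarz inequality therefore bound each integral by $CA^{j+1}Q$, with $C$ absolute. The three weights of index $j$ are $M^{-j-1}$ times $\langle U',p_j\rangle$, $\langle a,p_j\rangle$ and $\langle b,p_j\rangle$. Thus, for an absolute constant $C'$,

$$|W|^2\le C'Q^2\sum_{j\ge0}(A/M)^{2j+2}\le Q^2/2$$

once $M$ is large, whatever the sizes. So $G\ge2I$, and Assumption 1 holds with $\delta=1$.

(i) The sampling intervals come in pairs $J$, $J+2\pi$. The squared residuals of such a pair add up to

$$2\Big(\int_J(\alpha+h^2)\Big)^2+2\Big(\int_J\beta\Big)^2 .$$

The first term does not involve $b$, and the second vanishes for $b=-a$, which is allowed since $K_u=K_w$. The unique minimizer therefore has $\hat u_{i+1}+\hat w_{i+1}=0$, and PE holds at every iteration by induction. Now $\kappa$ grows at most exponentially in $K_c$. Since $V$ is entire, its Taylor polynomials give ideal weights for which $\eta$ decays faster than every exponential. This proves (b). Finally, $\eta>0$ because $V$ is not a polynomial.

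(ii) The trajectory stays in $[-1,1]$, where $h=x$. The choice $U=x^2/2$, $a=-x/2$, $b=x/2$ gives $\alpha=-h^2$ and $\beta=0$, so all residuals vanish. It is therefore the LS solution. It satisfies $a+b=0$, so by induction PE holds and the same solution is returned at every iteration. Hence

$$V_i(2)-\hat V_i(2)=\int_1^2\frac{h(s)^2-s^2}{s}\,\mathrm ds>0 .\qquad ■$$

Case (ii) satisfies the stated hypotheses of [6, Theorem 1] and violates its conclusion, even pointwise. By (5), the weight error $\Gamma_0$ does tend to zero there. What fails is exactly the passage from weights to functions.

## V. Conclusion

The LS learning scheme of [6] has been analyzed by comparing it directly with the exact policy iterates through the identity (4). At each fixed iteration, the standing conditions and PE give uniform convergence under either the tacit assumptions of the original proof or the rate condition $\kappa^{i+1}\eta\to0$. The example shows that some hypothesis beyond PE is unavoidable. We do not claim that the exponent $i+1$ is optimal.
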